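# Approximate Counting in SMT for Exponentially Long Strings and Arrays

Claude

*Autonomous unpublished manuscript*

**Abstract.** Hashing reduces approximate model counting to satisfiability when models have polynomially many bits. Strings and arrays whose lengths are bounded by numbers written in binary fall outside this setting: a model can be exponentially long, and the number of models doubly exponential. We show that a polynomial-time reduction exists nevertheless.

We consider existential formulas built from word equations, bounded integer arithmetic on lengths and letters, and regular constraints. All string variables, free or quantified, have length bounds in binary. The regular languages are either fixed or given by the multiplication table of a monoid that recognizes them. We approximate the model count of such a formula within a factor $1+\varepsilon$ in randomized polynomial time with an NP oracle. With nondeterministic automata in place of the table, approximation becomes #P-hard. As an application, we approximate the value of loop-free nondeterministic probabilistic programs over this theory, even when their observations have doubly exponentially small probability.

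**Keywords:** #SMT · approximate counting · word equations · arrays · compressed words · probabilistic programs

## 1 Introduction

Quantitative questions about programs are often questions about the number of models of a formula. Chistikov, Dimitrova, and Majumdar [5] formulated this problem, #SMT, for general theories. They reduced its approximate version to satisfiability for bounded integer arithmetic and, with additive error, for linear real arithmetic. As a further direction they named string constraints combined with integer arithmetic.

Bounds on integers are naturally written in binary, and so are bounds on lengths: a memory with 64-bit addresses is an array of $2^{64}$ cells. Under this convention, counting strings or arrays leaves #P. The approximate counting theorem of Stockmeyer [21] and Jerrum, Valiant, and Vazirani [7] then applies only after expanding the formula to exponential size. A hash value that isolates one model has exponentially many bits. Uniform sampling also fails, since a single equation $x=y$ holds with doubly exponentially small probability.

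We prove that approximate counting reduces to satisfiability in polynomial time even in this setting. The result covers concatenation, length constraints, access at symbolic positions, Boolean connectives, existential quantification over bounded strings, and fixed regular languages. In particular, it covers arrays and uninterpreted functions over bounded integers when these are the objects being counted.

### Techniques

We first express the set of models as a union of exponentially many *templates*. A template is a compressed word with variables that range over regular sets of words. The size of one template is easy to approximate, but templates overlap. The usual remedy, due to Karp, Luby, and Madras [10], charges each word to the first set containing it. Here that would be a universal condition, over exponentially many sets, on a word too long to write down.

Instead, we assign to every word a *core*, a set of intervals that holds almost all of its information. The core is defined without reference to a template. Yet for almost all models, every template containing the model either computes this core or detects that it cannot. We fill the core at random and count the models consistent with the filling. To tell these models apart, we construct a fingerprint in which the letters of the core and of its copies cancel almost everywhere. It can therefore be evaluated after polynomially many queries to the filling. Finally, bounded independence gives the filling a short seed, and ordinary hashing applies.

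### Counting strings and arrays

Existing string counters use generating functions [14] or automata [2]. They do not give a polynomial-time multiplicative guarantee for general word equations. The hashing-based counter of Shaw and Meel [20] accepts formulas with arrays, but counts assignments to bit-vector variables.

For a single nondeterministic automaton, Arenas et al. [1] give an approximation scheme that needs no oracle, and Meel, Mathur, and de Colnet [15] extend this line of work to symbolic automata. The running time in [1] is polynomial in the word length; ours is polynomial in its logarithm. To our knowledge, no such reduction to NP was known for word equations with binary length bounds, even without regular constraints.

### Related work

Plandowski and Rytter [18] showed that solutions of word equations compress, which places satisfiability with binary length bounds in NP. Our templates are a version of their result that describes all solutions. Its proof uses the identification of positions from [9, 18] and a counting argument for block trees from [12].

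Jeż et al. [8] study decision procedures for sequence theories. A recent preprint [24] shows that satisfiability of word equations with length constraints is undecidable when lengths are unbounded.

We borrow three further ideas. Replacing a random oracle of an NP machine by a pseudorandom one goes back to Nisan and Wigderson [16]; we use Bazzi's theorem [3] for this. Generating a huge random object from the top down, on demand, follows Goldreich, Goldwasser, and Nussboim [6]. Polynomial fingerprints follow Karp and Rabin [11]. The new ingredients are the core and the cancelling fingerprint.

### Contributions

1. We reduce approximate counting to NP for the bounded theory of sequences with explicitly given monoid constraints (Theorem 1).
2. We show that two natural relaxations of the input format make approximation #P-hard (Theorem 2).
3. We approximate the size of any NP-described union of templates (Theorem 3).
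4. We apply these results to probabilistic programs with strings and arrays (Section 5).

## 2 The #SMT Problem for Sequences

### Preliminaries

Logarithms are binary. Positions start at $0$, and $x[I]$ is the factor of a word $x$ on the interval $I$.

We call a quantity $Z\ge0$ *NP-approximable* if a randomized algorithm with an NP oracle, given the input and $\varepsilon\in(0,1]$, returns a number in $[Z/(1+\varepsilon),(1+\varepsilon)Z]$ with probability at least $3/4$. The time must be polynomial in the input size and $1/\varepsilon$. The answer is a floating-point number with its exponent in binary. Taking medians reduces the failure probability.

A *straight-line program* (SLP) is a context-free grammar that generates exactly one word. We use the following known results.

**Fact 1** ([7, 21]; see also [5, Theorem 1]). The number of inputs accepted by a given nondeterministic Boolean circuit is NP-approximable.

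**Fact 2** ([3]). For some $k=O(\log^2(m/\xi))$, the acceptance probability of any DNF with $m$ terms under $k$-wise independent uniform bits is within $\xi$ of its probability under independent uniform bits.

**Fact 3** ([4, 17, 19]; see [13]). For words given by SLPs, extracting a factor and testing equality take polynomial time. Suppose a word of length $n$ splits into $z$ factors, each of which is a single symbol or also occurs starting at an earlier position. Then the word has an SLP of size polynomial in $z$ and $\log n$.

### The theory SEQ

An instance specifies:

- an alphabet $A=\{0,\dots,B-1\}$, with $B\ge2$ in binary;
- a bound, in binary, on the lengths of all string variables;
- a bounded range, in binary, for each integer variable;
- a finite monoid $M$, by its multiplication table;
- a morphism $h\colon A^*\to M$, by a partition of $A$ into intervals and a value for each interval.

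A *string term* is a concatenation of string variables and one-letter words $\langle c\rangle$, where $c$ is a constant or an integer variable with values in $A$. There are three kinds of atoms:

- equations $s=s'$ between string terms;
- regular constraints $h(s)\in Q$, with $Q\subseteq M$;
- inequalities between terms built by $+$ and $\times$ from integer constants, integer variables, and lengths of string variables.

A formula $\varphi$ is a Boolean combination of atoms under a prefix of existential quantifiers of either sort. Its *model count* $\mathsf{mc}(\varphi)$ is the number of satisfying assignments to its free variables.

Any fixed finite family of regular languages is recognized by a fixed monoid. Nondeterministic automata with $q$ states in total give a monoid with at most $2^{q^2}$ elements.

**Example 1.** The formula $y=u\langle c\rangle v\wedge|u|=i$ reads cell $i$ of an array $y$. Adding $y'=u\langle c'\rangle v$ writes to that cell. The equation $\langle c\rangle y=y\langle c\rangle$ says that $y$ is constant. Copying and comparing ranges are word equations too. An uninterpreted function on bounded integers is represented by its table.

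### Approximate model counting

**Theorem 1.** *The model count of SEQ formulas is NP-approximable.*

Satisfiability in SEQ is NP-complete: it contains SAT, and membership in NP follows from Proposition 1 below. Thus approximate #SMT reduces to SMT for the same theory.

The restrictions on how $M$ and $h$ are presented matter.

**Theorem 2.** *Consider formulas $x\in\mathcal L\wedge|x|=K$, with $K$ in binary. Approximating their model count within a factor of $2$ is #P-hard in each of the following cases:*

1. *$\mathcal L\subseteq\{0,1\}^*$ is given by a nondeterministic automaton;*
2. *$\mathcal L=C^*$, where $C\subseteq A$ is given by a Boolean circuit.*

*In both cases satisfiability is in NP.*

By Toda's theorem [22], extending Theorem 1 to either case would collapse the polynomial hierarchy.

## 3 Proof Techniques

This section proves Theorem 1. The proofs of Proposition 1, Lemma 5, Lemma 6, and Theorem 2 are in the Appendix.

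### 3.1 From formulas to templates

Let $N=2^d$ with $d\ge1$. A *block* is an interval $[j2^k,(j+1)2^k)\subseteq[0,N)$. Its two halves are its *children*. Any two blocks are nested or disjoint.

A *template* $\pi$ of length $N$ has two parts. The first is an SLP for a word whose *symbols* are letters of $A$ and variables. Each variable $u$ has a length and a label $m_u\in M$, and some word of that length has value $m_u$ under $h$. The lengths of the symbols add up to $N$.

The second part is a partition of $[0,N)$ into blocks called *phrases*. Each phrase is one of the following:

- a *letter phrase*, holding one letter of $A$;
- a *fresh phrase*, holding the first occurrence of a variable;
- a *copy phrase*, holding a sequence of whole symbols that also occurs starting at a specified earlier position.

We identify a variable $u$ with its fresh phrase. We write $S_\pi(u)$ for the set of shifts $s\ge0$ such that $u$ occurs on the interval $u+s$. The set $V_\pi\subseteq A^N$ consists of all words obtained by substituting, for each variable, a word with the prescribed length and value.

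An *NP family* of templates is a set of $p$-bit descriptions of templates of a common length, given by a nondeterministic circuit. It has at most $2^p$ members, each with at most $p$ phrases.

**Proposition 1.** *From a SEQ formula $\varphi$ one can construct in polynomial time an NP family $\mathcal F$ with $\mathsf{mc}(\varphi)=\bigl|\bigcup_{\pi\in\mathcal F}V_\pi\bigr|$.*

Theorem 1 therefore follows from the next statement.

**Theorem 3.** *Given $A$, $M$, $h$ as above and an NP family $\mathcal F$ of templates, the size of $X=\bigcup_{\pi\in\mathcal F}V_\pi$ is NP-approximable.*

One oracle call handles an empty family, so assume $X\neq\emptyset$. Put
$$\eta=\frac{\varepsilon}{16},\qquad G=\Bigl\lceil \frac p\eta\Bigr\rceil,\qquad \lambda=\Bigl\lceil 2p+2d+\log\frac{3B|M|^2}{\eta}\Bigr\rceil,\qquad \Lambda=4d\lambda G .$$
The numbers $G$, $\lambda$, and $\Lambda$ are polynomial in the input size and $1/\varepsilon$.

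### 3.2 Typical words

Let $c_k(m)$ be the number of words of length $2^k$ with value $m$. Then
$$c_{k+1}(m)=\sum_{m_0m_1=m}c_k(m_0)\,c_k(m_1).$$
Capping all intermediate results at $2^b$ computes $\min(c_k(m),2^b)$ exactly, in time polynomial in $b$ and the input size. Floating-point arithmetic computes $c_k(m)$ with relative error $2^{-b}$ in such time too, since the recurrence has depth at most $d$ and no subtraction.

Fix $x\in A^N$. The *value* of a block $v$ is $h(x[v])$. Its *class* is the set of all words of length $|v|$ with that value. Let $H(v)$ be the logarithm of the size of the class. If $v$ has children $v_0,v_1$, put
$$\sigma(v)=H(v)-H(v_0)-H(v_1).$$
Then $2^{-\sigma(v)}$ is the probability that the halves of a uniform word from the class have the same values as $v_0$ and $v_1$. In particular, $\sigma(v)\ge0$.

Fix a deterministic algorithm that overestimates this probability by a factor of at most $2$, given the length and the two values. Call $v$ *rare* if the estimate is at most $2^{-\lambda}$. Rare blocks have $\sigma\ge\lambda$. Other blocks with children have $\sigma\le2\lambda$. We call a block

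- *plain* if none of its sub-blocks, itself included, is rare;
- *heavy* if $H>\lambda$;
- *large* if $H>\Lambda$, and *small* otherwise.

Being heavy or large passes to ancestors. Blocks of length one are not heavy, because $\lambda\ge\log B$.

A *query* to $x$ asks for the value of a block or for a letter. Small blocks may be exponentially long, but they can be read with few queries.

**Lemma 1.** *Using queries to $x$, one can compute in polynomial time an SLP for the content of a small block, together with all its heavy and rare sub-blocks.*

*Proof.* Since $\sigma\ge0$, the values of $H$ on the sub-blocks of any one length sum to at most $\Lambda$. So at most $\Lambda$ of them have a class with more than one word. Explore these from the top down. They include all heavy and rare sub-blocks.

The exploration stops at letters and at singleton classes. Both halves of the word in a singleton class again lie in singleton classes. Hence all such words are generated by $O(d|M|)$ rules, which can be read off the recurrence. ∎

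Call $x\in V_\pi$ *typical for $\pi$* if:

- **(T1)** every fresh phrase is plain;
- **(T2)** for every heavy proper sub-block $v$ of a fresh phrase $u$, the word $x[v]$ occurs in $x$ only on the intervals $v+s$ with $s\in S_\pi(u)$.

**Lemma 2.** *All but an $\eta2^{-2p}$ fraction of $V_\pi$ is typical for $\pi$.*

*Proof.* Choose $x\in V_\pi$ uniformly, and let $v$ be a sub-block of a fresh phrase $u$. Condition on the other variables, on the letters of $u$ outside $v$, and on the value of $v$. Then $y=x[v]$ is uniform in its class. So $v$ is rare with probability at most $|M|^22^{-\lambda}$.

Now let $v\ne u$, and let $I$ be an interval of length $|v|$ other than those listed in (T2). The word $x$ depends on $y$ only on the intervals $v+s$ with $s\in S_\pi(u)$. Occurrences of $u$ are disjoint, so these intervals are separated by at least $|u|-|v|\ge|v|$ positions. Hence $I$ meets at most one of them.

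If $I$ meets none, then $x[I]$ is fixed. Otherwise $I=v+s+e$ with $0<|e|<|v|$. In that case the equation $y=x[I]$ says that $y_i=y_{i+e}$ whenever $i+e$ is in range, and it fixes every other $y_i$. Either way, at most one $y$ satisfies the equation. If $v$ is heavy, this $y$ has probability below $2^{-\lambda}$.

A union bound gives failure probability at most $(N|M|^2+2N^2)2^{-\lambda}\le\eta2^{-2p}$. ∎

### 3.3 Anchors and cores

A *grain* is a minimal heavy block, and a *base* is a minimal large block. Distinct grains are disjoint, as are distinct bases.

**Lemma 3.** *A plain base contains more than $G$ grains.*

*Proof.* Suppose the base $b$ has $k$ heavy sub-blocks. Their $k+1$ non-heavy children partition $b$. Summing the definition of $\sigma$ over the heavy sub-blocks gives
$$\Lambda<H(b)\le2\lambda k+\lambda(k+1)\le4\lambda k .$$
Hence $k>dG$. Every heavy block contains a grain, and a grain lies in at most $d$ blocks. ∎

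Fix $t\in\{1,\dots,G\}$. The *anchor* of a plain base is its $t$-th grain from the left. It is a proper sub-block of the base. A large block that contains an anchor also contains the base of that anchor.

Call a block *good* if it is large and plain, and every anchor $\alpha$ inside it is the leftmost occurrence of $x[\alpha]$ in $x$. The *core* $\kappa_t(x)$ is the set of maximal good blocks, each labelled with its value. This definition involves no template.

For any set $\kappa$ of disjoint labelled blocks, a *filling* assigns to each block a word with the prescribed length and value. Let $W(\kappa)$ be the number of fillings.

Call $t$ *admissible* for $(\pi,x)$ if every anchor of $x$ is a proper sub-block of a phrase of $\pi$. A grain that is not such a sub-block contains a phrase, so there are at most $p$ such grains. Each is an anchor for at most one $t$. Consequently,
$$\text{for every }x\in V_\pi,\text{ at most }p\le\eta G\text{ values of }t\text{ are inadmissible.}\tag{1}$$

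### 3.4 Fingerprints

We need a short name that separates words having the same core and the same filling. The usual fingerprint $\sum_i x_iT^i$ would require reading the whole word, so we add terms that cancel most of it.

Let $\alpha$ be an anchor inside a core block. Its *territory* runs from the start of $\alpha$ up to the start of the next anchor in that core block, or to the end of the block if there is none. Territories are disjoint. Embed $A$ in a finite field $\mathbb F$ and define
$$\gamma_\alpha=\sum_{j\in\mathrm{territory}(\alpha)}T^j\,(Y^{j+1}-x_j),\qquad 
\Phi_{t,x}=\sum_{i<N}x_iT^i+\sum_\alpha\gamma_\alpha\sum_{\substack{s\ge0\\ x[\alpha+s]=x[\alpha]}}T^s .$$
Here $\alpha$ ranges over the anchors inside the core, and $\alpha+s\subseteq[0,N)$. The polynomial $\Phi_{t,x}\in\mathbb F[T,Y]$ has degree at most $3N$.

**Lemma 4.** *If $x\ne x'$ have the same core and agree on its blocks, then $\Phi_{t,x}\ne\Phi_{t,x'}$.*

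*Proof.* The two words have the same anchors inside the core, the same territories, and the same $\gamma_\alpha$. If $j$ is the first position of $\alpha$, the coefficient of $Y^{j+1}$ is $T^j$ times the inner sum for $\alpha$. So the polynomial determines all the inner sums. It therefore determines $\sum_i x_iT^i$, and hence the word. ∎

The next lemma says that cores and fingerprints can be computed from a template. Part (a) also covers atypical words, which the algorithm cannot recognize.

**Lemma 5.** *There is a deterministic polynomial-time procedure* Name *that takes $\pi$, $t$, and a point $\theta\in\mathbb F^2$, and makes queries to a word $x\in V_\pi$. It either rejects or returns a pair $(\kappa,f)$, where $f\in\mathbb F$.*

*(a) Any returned $\kappa$ depends only on $\pi$, $x$, and $t$. It consists of disjoint blocks labelled with their values in $x$, and it covers every large fresh phrase. The procedure finds a partition of these blocks into at most $p$ pieces, each a large fresh phrase or a small block. Moreover, $W(\kappa)\le2^{2\Lambda p}|V_\pi|$.*

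*(b) Suppose $x$ is typical for $\pi$. If $t$ is admissible, the procedure returns $\bigl(\kappa_t(x),\Phi_{t,x}(\theta)\bigr)$. Otherwise it rejects.*

### 3.5 The estimator

Suppose for now that we can query a uniformly random filling $R^\kappa$ of every $\kappa$ with $W(\kappa)>0$. Let $\theta\in\mathbb F^2$ be uniform and independent of the fillings. Consider the following nondeterministic procedure.

**Algorithm 1.**

1. Guess $t$, a template $\pi$, a set $\kappa$ of at most $p$ disjoint labelled blocks with $W(\kappa)>0$, and an SLP for each small fresh phrase. The SLPs obey the size bound of Lemma 1.
2. Verify nondeterministically that $\pi\in\mathcal F$. Check that $\kappa$ covers the large fresh phrases.
3. Assign the guessed words to the small fresh phrases, and $R^\kappa[u]$ to each large fresh phrase $u$. Check their lengths and values. This defines $x\in V_\pi$.
4. Run Name on $\pi,t,\theta,x$. Reject unless it returns $(\kappa,f)$ for some $f$.
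5. Check that $x$ agrees with $R^\kappa$ on the small pieces from Lemma 5(a). Output $(t,\kappa,f)$, listing the blocks of $\kappa$ in order.

The procedure runs in polynomial time. To answer a query to $x$, split the queried block into a run of whole symbols and at most two parts of variables. The value of the run comes from the SLP of $\pi$. Each part corresponds to a union of at most $2d$ blocks in a fresh phrase, whose values come from $R^\kappa$ or from a guessed SLP. In step 5, compare values first and then use Lemma 1 and Fact 3.

Let $L$ bound the number of bits guessed in step 1. For fixed fillings and $\theta$, there are at most $2^L$ outputs. Choose $\mathbb F=\mathrm{GF}(2^\ell)$ with $\ell$ polynomial and $2^\ell\ge\max(B,\,3N2^L/\eta)$.

Let $D_{t,\kappa}$ be the set of $f$ for which $(t,\kappa,f)$ is an output. By Lemmas 1 and 5(a), we have $f\in D_{t,\kappa}$ exactly when Name returns $(\kappa,f)$ for some $\pi\in\mathcal F$ and some $x\in V_\pi$ that agrees with $R^\kappa$. Put
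$$Z=\frac1G\sum_{t,\kappa}W(\kappa)\,\mathbb E\,|D_{t,\kappa}|.$$

**Claim.** $(1-3\eta)|X|\le Z\le(1+\eta)|X|$.

*Proof.* Let $X^\circ$ consist of the words of $X$ that are typical for every template in $\mathcal F$ containing them. By Lemma 2,
$$|X\setminus X^\circ|\le\sum_\pi\eta2^{-2p}|V_\pi|\le\eta2^{-p}|X| .$$
A word whose values match the labels of $\kappa$ agrees with $R^\kappa$ with probability exactly $1/W(\kappa)$.

For the upper bound, fix $t$. By Lemma 5(b), a word in $X^\circ$ produces at most one output, whichever template is used. It thus contributes at most $1$ to the weighted expectation. By Lemma 5(a), each pair $(\pi,x)$ with $x\notin X^\circ$ also contributes at most $1$. There are at most $\eta|X|$ such pairs.

For the lower bound, let $X_t$ consist of the words of $X^\circ$ for which $t$ is admissible with some template in $\mathcal F$. Fix $t$, $\kappa$, and $R^\kappa$. Every word of $X_t$ that has core $\kappa$ and agrees with $R^\kappa$ arises from some guess, so there are at most $2^L$ such words. By Lemma 4 and the Schwartz–Zippel lemma, each has a fingerprint different from all the others with probability at least $1-\eta$ over $\theta$. Hence
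$$\sum_\kappa W(\kappa)\,\mathbb E|D_{t,\kappa}|\ge(1-\eta)|X_t| .$$
By (1), the average of $|X_t|$ over $t$ is at least $(1-\eta)|X^\circ|\ge(1-\eta)^2|X|$. ∎

It remains to approximate $Z$. We use the following consequence of Facts 1 and 2.

**Lemma 6.** *Let a nondeterministic polynomial-time machine have query access to an exponentially long table of independent uniform bits. Its expected number of distinct outputs is NP-approximable.*

*Generating the fillings.* Reserve part of the table for $\theta$, and a separate part of polynomial length for every block. Generate $R^\kappa$ from the top down. At a block with a known value, use its bits to choose the values of its children, with probabilities proportional to $c_k(m_0)c_k(m_1)$. At a block of length one, choose a uniform letter with the required value.

Exact choices would give a uniform filling. With polynomially many bits per choice, and never choosing an option of probability zero, the filling is within total variation distance $\eta2^{-2L-2\Lambda p}$ of uniform. A query is answered by following one path down the tree.

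There are at most $2^L$ pairs $(t,\kappa)$, and $|D_{t,\kappa}|\le2^L$. Every $\kappa$ that can be output has $W(\kappa)\le2^{2\Lambda p}|X|$. So this implementation changes $Z$ by at most $\eta|X|$.

*Removing the weights.* Let $V=\max_{\pi\in\mathcal F}|V_\pi|\le|X|$. Each $|V_\pi|$ is a product of class sizes and can be approximated deterministically. Binary search with the oracle therefore finds a power of two $U$ with
$$\eta2^{-L-4}V\le U\le\eta2^{-L}V .$$
Let $\widetilde W(\kappa)\in[(1-\eta)W(\kappa),W(\kappa)]$ be computed deterministically from $\kappa$, and put $w(\kappa)=\lfloor\widetilde W(\kappa)/U\rfloor$. By Lemma 5(a), this integer has polynomially many bits whenever $\kappa$ is output.

Modify step 5 to guess an integer $0\le j<w(\kappa)$ and output $(t,\kappa,f,j)$. Let $E$ be the expected number of distinct outputs. Taking floors loses at most $2^LU\le\eta|X|$ in total weight, so
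$$(1-6\eta)|X|\le UE/G\le(1+2\eta)|X| .$$
Approximate $E$ within a factor $1+\eta$ by Lemma 6, and multiply by $U/G$. The result lies between $(1-7\eta)|X|$ and $(1+4\eta)|X|$. Since $\eta=\varepsilon/16$, this proves Theorem 3, and with it Theorem 1. ∎

## 4 A Worked-Out Example

Let $A=\{0,1\}$, let $M$ be trivial, and let $n$ be a large power of two. Consider the words whose halves differ in at most one position:
$$\varphi(x)=\exists u,v,a,b.\ \ x=u\langle a\rangle v\,u\langle b\rangle v\ \wedge\ |x|=2n .$$
There are $2^n(n+1)$ models.

For each $i<n$ and each $a,b$, take the template with letters $a,b$ at positions $i,n+i$. The rest of its first half is fresh, and the rest of its second half is copied. The sizes of these templates sum to $2n\cdot2^n$. This is almost twice the model count, because every square lies in $n$ templates.

Here $H(v)=|v|$ and no block is rare. Grains and bases are the blocks of two fixed lengths, and anchors cover less than a $1/G$ fraction of the positions. A value of $t$ is admissible exactly when $i$ lies outside the anchors. For a typical word and an admissible $t$, the core is the first half, whose weight is $2^n$.

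Given a filling $R$ of this core, the consistent models are $RR$ and the $n$ words obtained by changing one letter in its second half. Apart from atypical words and fingerprint collisions, each of these that arises from an admissible template receives one name of its own. In particular, $RR$ is counted once. Only the words changed inside an anchor are missed. So there are about $n+1$ names, each of weight $2^n$.

## 5 Value Estimation for Probabilistic Programs

We use the loop-free programs of [5, Section 5]. They have assignments, observations, nondeterministic choice, and random assignments. Nondeterminism is resolved after the random choices. The event $\mathsf{Term}$ says that some execution passes its observations and terminates, and $\mathsf{Accept}$ says that some such execution accepts. The *value* is $\Pr[\mathsf{Accept}\mid\mathsf{Term}]$.

A *program over SEQ* has bounded integer and string variables, and takes its terms and predicates from SEQ. It may sample an integer uniformly from a range, or a string uniformly from $A^n$ with $n$ in binary. A string of random length is obtained by taking a prefix.

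**Corollary 1.** *The value of a loop-free probabilistic program over SEQ with $\Pr[\mathsf{Term}]>0$ is NP-approximable.*

*Proof.* The construction of [5, Section 5] gives, in polynomial time, existential formulas $\varphi_{\rm acc}$ and $\varphi_{\rm term}$ that define the two events. Their free variables are the random variables. Add the length constraints on the sampled strings. The joint distribution is uniform, so the value is $\mathsf{mc}(\varphi_{\rm acc})/\mathsf{mc}(\varphi_{\rm term})$. Apply Theorem 1 to both formulas, with error $\varepsilon/3$ and failure probability $1/8$. ∎

No quantitative lower bound on $\Pr[\mathsf{Term}]$ is needed. For example, the program may observe that two exponentially long regions of a random memory coincide.

## 6 Concluding Remarks

Short models are not necessary for reducing approximate counting to satisfiability. For SEQ, the information in a typical model splits canonically into a long part that can be drawn at random and a short part that can be hashed. Theorem 2 shows that satisfiability in NP does not by itself guarantee such a reduction, unless the polynomial hierarchy collapses.

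### Further directions

*Efficiency.* We have not optimized the polynomials or implemented the algorithm. Its oracle queries encode Algorithm 1. Queries closer to the original formula would make better use of a string solver.

*Theories.* Our proof does not cover constraints on the number of occurrences of a letter, transducers, or quantified strings of unbounded length.

## A Appendix: Technical Proofs

### A.1 Constructing templates (Proposition 1)

**Encoding.** Encode an assignment to the free variables as a word $x$ of length $N=2^d$. A fixed-width binary header holds the integer values and the string lengths. It is followed by the strings and then by zeros. This encoding is injective.

Extend $x$ to a word $z$ of length $N'=2^{d'}$ by appending the quantified strings, the values of all string terms, and zeros. Both $d$ and $d'$ can be taken polynomial.

A *scenario* fixes all integer values, all string lengths, and a truth value for every atom. These truth values must satisfy the Boolean structure of $\varphi$ and be correct on the arithmetic atoms. Equations declared true must have sides of equal length. For each equation declared false whose sides have equal length, the scenario also fixes a position and two distinct letters witnessing the difference.

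A scenario has polynomial size. It gives a system $\mathcal E$ of polynomially many constraints of the forms
$$z_i=a,\qquad z[I]=z[I+s],\qquad h(z[I])\in Q .$$
A run of zeros is expressed by one letter constraint and one equality with shift $1$. The encodings of models are exactly the length-$N$ prefixes of the solutions of these systems.

Let $\Gamma$ contain $N$ and the endpoints of all intervals in $\mathcal E$, including both sides of each equality and the intervals $[i,i+1)$ of the letter constraints. A template of length $N'$ *formally satisfies* $\mathcal E$ if:

- every point of $\Gamma$ is a phrase boundary;
- the prescribed letters appear as symbols;
- the two sides of each equality hold the same sequence of symbols;
- for each regular constraint, the product of the labels and letter values lies in $Q$.

By Fact 3, both being a template and formally satisfying $\mathcal E$ can be checked in polynomial time. Formal satisfaction implies that every word of the template solves $\mathcal E$.

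We show below that every solution belongs to a formally satisfying template of polynomial size. Let $\mathcal F$ consist of the restrictions to $[0,N)$ of all such templates, over all scenarios, with descriptions padded to a common length. Copies point to the left, so a restriction is again a template, and its words are exactly the prefixes of the original words. Thus $\mathcal F$ is the required NP family.

**Linked intervals.** Suppose $\mathcal E$ has a solution. An interval contained in one side of an equality may be moved to the corresponding place in the other side. Call two intervals *linked* if a sequence of such moves, possibly empty, takes one to the other. This is an equivalence relation. Corresponding subintervals of linked intervals are linked.

A position is *free* if it is linked neither to an earlier position nor to a position with a letter constraint. Define a word $g$ of length $N'$ as follows. If position $i$ is linked to a position constrained to be $a$, put $g_i=a$. Otherwise put $g_i=\bar j$, a new symbol named after the free position $j$ linked to $i$. Every solution arises from $g$ by substituting letters for the new symbols.

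Call an interval *critical* if it contains a non-free position and is not linked to an earlier interval. Every interval containing a critical interval is critical.

We claim that every critical interval $I$ is linked to an interval $[a,b)$ with $[a,b]\cap\Gamma\ne\emptyset$. Otherwise, every interval linked to $I$ avoids the constrained letters and is contained in, or disjoint from, each side of each equality. The positions linked to the $r$-th position of $I$ are then exactly the $r$-th positions of the intervals linked to $I$. As $I$ is the leftmost of these intervals, all its positions are free, a contradiction.

Distinct critical intervals are not linked. So at most $(2k+1)|\Gamma|$ of them have length $2k$. A critical block $[i,i+k)$, other than the first or last block of its length, lies in the $k$ intervals of length $2k$ starting in $(i-k,i]$. These sets of starting positions are disjoint for distinct blocks. Hence there are at most $3|\Gamma|+2$ critical blocks of each length.

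**Phrases.** Starting from $[0,N')$, split a block whenever it is critical and has length greater than one, or has a point of $\Gamma$ in its interior. This gives a partition $\mathcal P$ into $O(d'|\Gamma|)$ blocks. Each block falls into one of three cases:

- It is linked to an earlier interval. It then contains no free position and becomes a copy phrase.
- It is a critical single position. It then holds a letter in $g$ and becomes a letter phrase.
- All its positions are free.

For every endpoint $c$ of a block of $\mathcal P$, place a cut after $j$ if $g_{c-1}=\bar j$, and before $j$ if $g_c=\bar j$. Split the blocks of the third kind until none has a cut in its interior. The resulting $O(d'^2|\Gamma|)$ blocks are the fresh phrases.

We check that fresh phrases occur in $g$ only as wholes. Let $j$ and $j+1$ lie in the same fresh phrase, and suppose $g_{c-1}=\bar j$. There is no cut after $j$, so $c-1$ and $c$ lie in the same block of $\mathcal P$. If that block is of the third kind, then $c=j+1$. If it is a copy, the pair $g_{c-1}g_c$ occurs earlier. By induction on $c$, we get $g_c=\overline{j+1}$. Symmetrically, every $\overline{j+1}$ is preceded by $\bar j$.

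Thus $g$ is a concatenation of letters and whole fresh phrases, none of which straddles an endpoint of $\mathcal P$. Regard the fresh phrases as variables. By Fact 3, the resulting word has an SLP of polynomial size. Given a solution $z$, label each variable $u$ with $h(z[u])$. This template contains $z$ and formally satisfies $\mathcal E$. ∎

### A.2 Computing names (Lemma 5)

Call a block *upper* if it is a union of phrases. There are fewer than $2p$ upper blocks, and every other block lies properly inside a phrase. The children of a base are small. By Lemma 1, we can therefore test whether a base is plain and find its anchor.

**Admissibility.** A plain base inside a phrase has its anchor properly inside that phrase. So admissibility can be decided by inspecting only the upper bases. Reject if $t$ is inadmissible.

**The core.** Working upwards, *mark* a large upper block $v$ in each of the following cases:

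1. $v$ is a fresh phrase.
2. $v$ is not a phrase, is a plain base, and has its anchor in a fresh phrase.
3. $v$ is neither a phrase nor a base, is not rare, and each child is either marked or both small and plain.

Let $\kappa$ be the set of maximal marked blocks, labelled with their values. It covers all large fresh phrases and does not depend on $\theta$.

By induction on the three cases, each marked block splits into large fresh phrases and small upper blocks, and no block split along the way is rare. There are at most $p$ pieces in total. Summing the definition of $\sigma$ gives
$$\log W(\kappa)\le\log|V_\pi|+p\Lambda+2p\lambda\le\log|V_\pi|+2p\Lambda .$$
This proves (a).

Now assume that $x$ is typical for $\pi$ and that $t$ is admissible. An anchor in a fresh phrase is the leftmost occurrence of its word, by (T2). An anchor in a copy phrase is not. Hence every large fresh phrase is good, using (T1). No sub-block of a copy phrase is good, because a good block contains a plain base and its anchor. Letter phrases are small. It follows that all maximal good blocks are upper.

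A base is good exactly when it is plain and its anchor lies in a fresh phrase. Any other large block is good exactly when it is not rare and each child is either good or both small and plain. By induction, an upper block is good if and only if it is marked. Therefore $\kappa=\kappa_t(x)$.

**The fingerprint.** Every anchor $\alpha$ in the core lies properly inside a fresh phrase $u$. By (T2), its occurrences have exactly the shifts $S_\pi(u)$. Thus
$$\Phi_{t,x}=\sum_{i:\ \pi\text{ has a letter at }i}x_iT^i+\sum_uF_u\sum_{s\in S_\pi(u)}T^s,\qquad 
F_u=\sum_{j\in u}x_jT^j+\sum_{\alpha\subseteq u}\gamma_\alpha ,$$
where $\alpha$ again ranges over the anchors in the core. Once the polynomials $F_u/T^{\min u}$ are evaluated at $\theta$, the whole expression is evaluated bottom-up along the SLP of $\pi$.

Suppose $u$ contains no anchor of the core. Then $u$ is small, and Lemma 1 gives an SLP from which $F_u/T^{\min u}$ is evaluated.

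Otherwise $u$ lies in a core block. The territories of its anchors form an interval $J$. It starts at the first anchor in $u$ and ends at the first anchor after $u$ in that core block, or at the end of the block. The letters on $u\cap J$ cancel, leaving
$$F_u=\sum_{j\in J}T^jY^{j+1}+\sum_{j\in u\setminus J}x_jT^j-\sum_{j\in J\setminus u}x_jT^j .$$
The first sum is geometric and is evaluated by repeated doubling. The intervals $u\setminus J$ and $J\setminus u$ lie in a plain block and contain no anchor. So they contain no base, and hence no large block. Each is a union of at most $2d$ small blocks, which Lemma 1 handles. All exponents of $T$ here are at least $\min u$, so no field division is needed.

To find $J$, we need the first anchor starting at or after a position $c$ in a core block. First inspect the base containing $c$, if there is one, by descending through the large blocks containing $c$. If it gives no such anchor, split the rest of the core block into at most $2d$ blocks. Take the first large one, if any, and descend to its leftmost base. This takes polynomial time and completes the proof of (b).

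On an atypical word, the procedure follows the same steps. It rejects if a block expected to be small or plain turns out not to be. This preserves (a) and the time bound. ∎

### A.3 Replacing the random table (Lemma 6)

Let $\tau$ bound the running time, and assume binary nondeterministic choices. For a fixed $y$, the event that $y$ is an output is a DNF in the bits of the table. It has one term for each accepting sequence of choices and query answers that produces $y$. So it has at most $2^{2\tau}$ terms, each of width at most $\tau$. It is therefore either unsatisfiable or true with probability at least $2^{-\tau}$.

Apply Fact 2 with $\xi=\varepsilon2^{-\tau}/8$. For some polynomial $k$, a $k$-wise independent table preserves each of these probabilities up to a factor $1\pm\varepsilon/8$. The same holds for their sum, the expected number of outputs.

Such a table has a seed of polynomial length. Take a random polynomial of degree less than $k$ over a binary field containing all addresses, and let each entry be one fixed bit of its value at that address. The pairs consisting of a seed and an output obtainable with that seed form a set in NP. Approximate its size within a factor $1+\varepsilon/8$ by Fact 1, and divide by the number of seeds. ∎

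### A.4 Hardness (Theorem 2)

Counting the satisfying assignments of a DNF is #P-hard, by complementation from CNF [23]. Take a satisfiable DNF with $n$ variables. Let $C\subseteq\{0,1\}^n$ be its set of satisfying assignments, and put $c=|C|$ and $k=2^{n+2}$.

For case 1, a nondeterministic automaton of polynomial size recognizes $C^*$ by guessing a term at the start of each group of $n$ bits. It accepts $c^k$ words of length $nk$. For case 2, take the alphabet $\{0,1\}^n$ and length $k$. The count is again $c^k$.

For $1\le c\le2^n$ we have
$$\Bigl(\frac{c+1}{c}\Bigr)^k\ge(1+2^{-n})^{2^{n+2}}\ge16 .$$
An approximation of $c^k$ within a factor of $2$ therefore determines $c$. Binary search with floating-point arithmetic recovers it in polynomial time.

Finally, satisfiability is decided in case 1 by powering the Boolean adjacency matrix of the automaton. In case 2 it suffices, for $K>0$, to guess one letter of $C$. ∎
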